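# Gaussian Random Features versus a Tuned Ridge: A Universal Comparison with Applications to Kernel Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional kernel ridge regression (KRR) adds unpenalized features to a kernel method. When these features are independent samples of the Gaussian process with covariance $K$, the method is called soft thresholding. It was proposed as an analogue of hard thresholding, which leaves the leading eigenfunctions of $K$ unpenalized. We ask whether it can outperform ordinary KRR once the ridge of the latter is tuned.

Our main result is that no quadratically penalized estimator built from $K$ and such features can do so by more than an absolute constant factor. The inequality holds at each test point and for each label vector. It needs no assumption on the sample size, the number of features, their penalties, the eigenvalue decay or the test distribution. It follows from a random matrix theorem of independent interest: in every dimension, free subordination predicts the mean of each bilinear form of $(A+OBO^\top)^{-1}$, where $A\succ0$, $B\succeq0$ and $O$ is Haar orthogonal, to within an absolute constant times the standard deviation of that form.

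For soft thresholding we identify the competing ridge and improve the factor to $1+\mathcal O(1/D)$, where $D$ is an explicit effective dimension. We then show that, on the same problem, hard thresholding can be polynomially better than tuned KRR while soft thresholding is polynomially worse.

## 1. Introduction

Random features enter kernel methods in two ways. Usually they replace the kernel by a cheaper model of finite width. Takhanov & Assylbekov (2026) proposed instead to keep the kernel and add $k$ random features that carry no penalty. They argued that, for Gaussian features, this suppresses the leading modes of the residual kernel much as removing the top $k$ eigenfunctions does. They called the two constructions *soft* and *hard thresholding*, and observed for both that the test error can be U-shaped in $k$.

A U-shaped curve at a fixed ridge does not show that the features achieve something that a different ridge could not. The same question arises for ordinary random feature models, where it asks whether a finite width can beat the tuned infinite-width limit. Existing answers go through approximate risk formulas, which require large dimensions and conditions on the spectrum or the ridge. We answer both questions, up to an absolute constant, for every individual problem.

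Section 2 contains the random matrix result (Theorem 2.2). It measures the error of the free probability prediction against the true fluctuation of the resolvent. This choice of scale is what makes a bound without further hypotheses possible. Section 3 deduces the comparison with KRR (Theorem 3.1). Section 4 treats thresholding: soft thresholding acts as a *decrease* of the ridge plus an explicit noise (Theorem 4.1), and its rates differ polynomially from those of hard thresholding (Corollary 4.3). All proofs are in the appendices.

**Related work.** Jacot et al. (2020) showed that the average Gaussian random feature predictor is close to KRR with a larger ridge. Their error is additive and depends on the data and the ridge. Kim (2026) computed the leading discrepancy at a fixed sample size. Simon et al. (2024) derived the optimality of infinite width from a heuristic risk formula. Such formulas were proved under concentration and spectral conditions by Cheng & Montanari (2024) and Defilippis et al. (2024), and for expected projections by Dereziński et al. (2020). Patil & LeJeune (2024) showed that sketched ridge regression has, asymptotically, the risk of a ridge estimator plus a variance term. Our comparison is closer in form to that of Dhillon et al. (2013) between principal component and ridge regression, which holds instance by instance with an absolute constant.

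Subordination is due to Voiculescu (1993) and Biane (1998). Its quantitative matrix versions (Kargin, 2015; Bao et al., 2017) have errors that depend on the norms of the matrices and on the spectral parameter. We know of no earlier bound relative to the standard deviation that is uniform in the dimension and in both spectra.

Two of our tools have precedents. Revealing the randomness one vector at a time while updating an effective ridge is the interpolation strategy of Cheng & Montanari (2024). The integration by parts in Appendix C is of the type used by Pastur & Vasilchuk (2000).

## 2. Subordination in finite dimension

Let $A$ be a real symmetric positive definite $p\times p$ matrix with eigenvalues $a_1,\dots,a_p$. Let $s\in[0,\infty]^p$, let $O$ be Haar distributed on the orthogonal group, and put $S=O\,\mathrm{diag}(s)\,O^\top$. Infinite eigenvalues will represent unpenalized directions. With $\Xi=(I+S)^{-1}$, the formula
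$$
(A+S)^{-1}=\Xi^{1/2}\big(\Xi^{1/2}A\,\Xi^{1/2}+I-\Xi\big)^{-1}\Xi^{1/2}
$$
extends the resolvent continuously to all such $s$.

**Definition 2.1.** If all $s_l$ are equal, $\omega(A,s)$ is their common value. Otherwise $\omega=\omega(A,s)$ is given by the unique solution $(\omega,\nu)\in(0,\infty)^2$ of
$$
\sum_{i=1}^p\frac{\omega}{a_i+\omega}=\frac{p\,\omega}{\omega+\nu}=\sum_{l=1}^p\frac{s_l}{s_l+\nu},\tag{1}
$$
where a term with $s_l=\infty$ equals $1$.

These are the subordination equations of free additive convolution, evaluated at the origin. Existence and uniqueness are checked in Appendix A.1.

**Theorem 2.2.** *There is an absolute constant $C_0$ such that, for all $p$, $A$ and $s$ as above, all $t,v\in\mathbb R^p$ and all $b\in\mathbb R$,*
$$
\big(t^\top(A+\omega I)^{-1}v-b\big)^2\le C_0\,\mathbb E\big(t^\top(A+S)^{-1}v-b\big)^2.\tag{2}
$$
*Equivalently,*
$$
\big|\mathbb E\,t^\top(A+S)^{-1}v-t^\top(A+\omega I)^{-1}v\big|^2\le (C_0-1)\operatorname{Var}\big(t^\top(A+S)^{-1}v\big).
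$$

The equivalence follows from the identity
$$
\sup_{b\in\mathbb R}\frac{b^2}{\mathbb E(X-b)^2}=1+\frac{(\mathbb EX)^2}{\operatorname{Var}X},\tag{3}
$$
valid for any random variable $X$ of finite positive variance.

*Remark 2.3.* The proof does not show that the resolvent concentrates, and in general it does not. The problem is invariant under Möbius transformations, so we may assume that $s$ contains both $0$ and $\infty$. Revealing an eigenvector with eigenvalue $\infty$ is then the same as adding one unpenalized feature, and it lowers the dimension by one. This step costs a factor $1+\mathcal O(p^{-2})$ in (2). In dimension two, subordination is exact, so the product of all the factors is bounded.

## 3. Gaussian feature estimators and tuned KRR

Let $K$ be a positive definite kernel on a set $\mathcal X$, with RKHS $\mathcal H_K$. Fix inputs $x_1,\dots,x_N$ whose Gram matrix $G=[K(x_i,x_j)]$ is invertible, and let $(\hat\lambda_i,\alpha_i)$ be the eigenvalues and unit eigenvectors of $G/N$, in decreasing order. For labels $y\in\mathbb R^N$, KRR with ridge $\rho\in[0,\infty]$ is
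$$
f_\rho(x)=\mathbf k(x)^\top(G+N\rho I)^{-1}y,\qquad \mathbf k(x)=[K(x,x_i)]_{i=1}^N,
$$
with $f_\infty=0$.

Let $g_1,\dots,g_k$ be independent centered Gaussian processes with covariance $K$. Given $\lambda\in(0,\infty]$ and a positive semidefinite $k\times k$ matrix $\Omega$, the *Gaussian feature estimator* is $\hat f=g_0+\sum_j\beta_jg_j$, where $g_0\in\mathcal H_K$ and $\beta\in\mathbb R^k$ minimize
$$
\frac1N\sum_{i=1}^N\Big(g_0(x_i)+\sum_{j=1}^k\beta_jg_j(x_i)-y_i\Big)^2+\lambda\|g_0\|_{\mathcal H_K}^2+\beta^\top\Omega\beta.\tag{4}
$$
The value $\lambda=\infty$ forces $g_0=0$. If the minimizer is not unique, we take $\beta$ of least norm.

For $\Omega=0$ and $\lambda<\infty$, this is soft thresholding. For $\lambda=\infty$ and $\Omega$ a multiple of the identity, it is random feature ridge regression, including the ridgeless case. A general $\Omega$ allows any mixture of penalized and unpenalized features.

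**Theorem 3.1.** *For all $k$, $\lambda$ and $\Omega$ there is a random ridge $\rho\in[0,\infty]$, whose law depends only on $\lambda$, $\Omega$ and $(\hat\lambda_i)$, such that*
$$
\mathbb E_\rho\big(f_\rho(x)-b\big)^2\le C_0\,\mathbb E_g\big(\hat f(x)-b\big)^2\tag{5}
$$
*for every $y\in\mathbb R^N$, every $x\in\mathcal X$ and every $b\in\mathbb R$.*

To obtain a statement about risk, let $f$ be any target and $P$ any test distribution. Set $b=f(x)$, and integrate (5) over $x\sim P$ and over any distribution of the labels that is independent of the features. Since $\rho$ does not depend on the labels,
$$
\inf_{\rho\in[0,\infty]}\mathbb E\,\|f_\rho-f\|_{L_2(P)}^2\le C_0\inf_{k,\lambda,\Omega}\mathbb E\,\|\hat f-f\|_{L_2(P)}^2.\tag{6}
$$
This compares excess risks and has no additive term, so it remains informative however small the risk is. It allows misspecified targets, dependent noise and covariate shift. For a random design, it holds conditionally on the inputs.

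Consequently, every lower bound for optimally tuned KRR is, up to $C_0$, a lower bound for the whole family (4). Neither a finite width nor unpenalized Gaussian features can improve a learning rate.

## 4. Applications of Theorem 3.1

### 4.1. Soft thresholding lowers the ridge

Write $\mathrm{df}(\rho)=\sum_i\hat\lambda_i/(\hat\lambda_i+\rho)$, and let $\hat{\mathbf f}=[\hat f(x_i)]_{i=1}^N$ be the vector of fitted values.

**Theorem 4.1.** *Let $\Omega=0$ and $1\le k<N$. Then the ridge in Theorem 3.1 is deterministic. It is the unique solution in $(0,\lambda)$ of*
$$
k=(1-\rho/\lambda)\,\mathrm{df}(\rho).\tag{7}
$$
*Put $L_i=(1-\rho/\lambda)\hat\lambda_i/(\hat\lambda_i+\rho)$ and $D=\sum_iL_i(1-L_i)$. There are absolute constants $C$ and $D_0$ such that, for all $y$, $x$ and $b$,*
$$
\big(f_\rho(x)-b\big)^2\le\Big(1+\frac{C}{1+D}\Big)\,\mathbb E_g\big(\hat f(x)-b\big)^2.\tag{8}
$$
*Moreover, if $D\ge D_0$, then for every $t\in\mathbb R^N$,*
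$$
\operatorname{Var}_g(t^\top\hat{\mathbf f})=\frac{1+\mathcal O(D^{-1/2})}{D}\Big[(t^\top\Sigma t)(y^\top\Sigma y)+(t^\top\Sigma y)^2\Big],\tag{9}
$$
*with an absolute implied constant, where*
$$
\Sigma=\Big(1-\frac\rho\lambda\Big)\sum_i\frac{\rho\hat\lambda_i}{(\hat\lambda_i+\rho)^2}\,\alpha_i\alpha_i^\top .
$$

*Remark 4.2.* By (7), increasing $k$ at a fixed $\lambda$ moves $\rho$ from $\lambda$ down to $0$. If $\lambda$ is too large, this first helps and then hurts, which produces a U-shaped curve in $k$. By (8), KRR with the ridge $\rho$ obtains the same improvement, up to a factor that tends to one as $D$ grows.

### 4.2. Soft versus hard thresholding

KRR cannot exploit smoothness beyond a certain level, an effect known as saturation (see Li et al., 2023). Hard thresholding can avoid this effect. By Theorem 3.1, soft thresholding cannot.

To make this quantitative, suppose that $c_1i^{-a}\le\hat\lambda_i\le c_2i^{-a}$ for all $i\le N$, where $a>1$. Let the target be the leading empirical eigenfunction, so that its vector of values is $\mathbf f=\sqrt N\alpha_1$. Let $y=\mathbf f+\varepsilon$, with $\varepsilon\sim\mathcal N(0,\sigma^2I)$ and $\sigma>0$, and consider the in-sample risk $R=N^{-1}\mathbb E\|\hat{\mathbf f}-\mathbf f\|^2$.

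**Corollary 4.3.** *With constants depending only on $a,c_1,c_2,\sigma$:*

*(a) Hard thresholding with $k=1$ and $\lambda=1$ has $R\lesssim N^{-1}$.*

*(b) Optimally tuned KRR has $R\asymp N^{-2a/(2a+1)}$, and every Gaussian feature estimator has $R\gtrsim N^{-2a/(2a+1)}$.*

*(c) Soft thresholding with any $\lambda$ and $k\ge1$ satisfying $\mathrm{df}(\lambda)\le k<N$ has $R\gtrsim N^{-a/(a+1)}$.*

The condition in (c) says that the unpenalized features are at least as numerous as the degrees of freedom of the original fit. In this regime the two kinds of thresholding lie on opposite sides of tuned KRR. The loss in (c) parallels the saturation of random feature ridge regression found by Defilippis et al. (2024).

*Remark 4.4.* Gaussianity cannot be replaced by a condition on the covariance alone. In the setting of Corollary 4.3, let each feature take the values $\pm(\operatorname{tr}G)^{1/2}\alpha_J$ on the sample, with a uniform sign and $\mathbb P(J=i)\propto\hat\lambda_i$. Its covariance is $G$. If $k$ is a large multiple of $\log N$, then $\alpha_1$ is drawn with probability at least $1-1/N$. With $\lambda=1$, the squared bias is then zero on that event and at most one otherwise, and the variance is $\mathcal O(k/N)$. Thus $R\lesssim N^{-1}\log N$, which is below the bound in (b).

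## 5. Conclusions and open problems

Gaussian random features, penalized or not, cannot improve on tuned KRR by more than an absolute constant factor in expected squared error. For soft thresholding, the factor tends to one with the effective dimension.

We have not computed $C_0$, and the proof gives a large value. The refinement (8) is proved only for $\Omega=0$. The results do not cover features or penalties that are selected after their fit to the labels has been seen. Finally, Remark 4.4 leaves open which non-Gaussian features, such as random ReLU neurons, obey a comparison like (6).

## A. Proof of Theorem 2.2

We write $\|\cdot\|_r$ for the $L_r$ norm of a random variable and $|\cdot|$ for the Euclidean norm. We may assume that $A$ is diagonal. If $s$ is constant, then $S=\omega I$ and (2) is trivial, so suppose that it is not.

### A.1. The equations and their symmetries

For $x>0$, put $\theta_l=s_l/(s_l+x)$ and $m=\sum_l\theta_l\in(0,p)$, and define
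$$
\phi_s(x)=\Big(\frac1p\sum_l\frac1{s_l+x}\Big)^{-1}-x=\frac{xm}{p-m}.
$$
Then
$$
\frac{d\log\phi_s}{d\log x}=1-\frac{\sum_l\theta_l(1-\theta_l)}{m(p-m)/p}.\tag{10}
$$
By concavity of $\theta(1-\theta)$, this slope lies in $(0,1]$. The function $\phi_a$, defined in the same way from $(a_i)$, has slope in $[0,1)$ and takes values in $[\min a_i,\max a_i]$.

Equations (1) say that $\nu=\phi_a(\omega)$ and $\omega=\phi_s(\nu)$. The function $\log\omega-\log\phi_s(\phi_a(\omega))$ increases strictly from $-\infty$ to $\infty$, so there is exactly one solution. It satisfies $\omega>\min_ls_l$. Denote the common value in (1) by $n$.

Each of the following operations preserves the validity of (2), for all $t,v,b$, with a given constant.

* **Scaling.** Multiply $A,s,\omega,\nu$ by a positive number.
* **Shifting.** With $c=\min_l s_l$, replace $(A,s,\omega,\nu)$ by $(A+cI,\,s-c,\,\omega-c,\,\nu+c)$. Both resolvents are unchanged.
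* **Inversion.** Replace $(A,s,\omega,\nu)$ by $(A^{-1},1/s,1/\omega,1/\nu)$. Each member of (1) becomes $p-n$. Both resolvents undergo the map $M\mapsto A-AMA$, which only changes $t,v,b$.

After a shift, an inversion and another shift, $s$ contains both $0$ and $\infty$. After a further inversion if needed, a scaling and a reordering, we have
$$
s_1=0,\qquad s_p=\infty,\qquad \omega=1,\qquad n\ge p/2.\tag{11}
$$

### A.2. Induction on the dimension

Let $C_p$ be the best constant in (2) in dimension $p$. Clearly $C_1=1$.

For $p=2$, conditions (11) and (1) give $n=1$ and $a_1a_2=1$. Also $(A+S)^{-1}=oo^\top/(o^\top Ao)$, with $o$ uniform on the unit circle. The off-diagonal entry has mean zero, and
$$
\frac1{2\pi}\int_0^{2\pi}\frac{\cos^2\varphi\,d\varphi}{a_1\cos^2\varphi+a_2\sin^2\varphi}=\frac1{a_1+\sqrt{a_1a_2}}.
$$
Thus $\mathbb E(A+S)^{-1}=(A+I)^{-1}$, and $C_2=1$.

From now on let $p\ge3$ and assume (11), so that $n\ge3/2$. Put
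$$
L=(A+I)^{-1},\qquad W=L(I-L),\qquad D=\operatorname{tr}W.
$$
Write $L_i$ and $w_i$ for the diagonal entries. We have $0<L_i<1$, $\operatorname{tr}L=n$ and $\nu=(p-n)/n$.

Represent the last column of $O$ as $z/|z|$, where $z\sim\mathcal N(0,I_p)$. Let the columns of $P$ be an orthonormal basis of $z^\perp$, and let $s'=(s_1,\dots,s_{p-1})$. Since $s_p=\infty$,
$$
(A+S)^{-1}=P(P^\top AP+S')^{-1}P^\top,
$$
where, conditionally on $z$, the matrix $S'$ is a Haar rotation of $\mathrm{diag}(s')$. The vector $s'$ is not constant: it contains $0$, and it is not identically zero because $n>1$.

Write $\omega(P^\top AP,s')=1-h_z$, so that $h_z<1$. For $h<1$ and $J=(I-hL)^{-1}$, we have $(A+(1-h)I)^{-1}=LJ$. The formula for the inverse of a compression gives
$$
P\big(P^\top AP+(1-h)I\big)^{-1}P^\top=LJ-\frac{LJzz^\top JL}{z^\top LJz}=L-L\,\tau(z,h)\,L,\tag{12}
$$
where
$$
\tau(z,h)=\frac{Jzz^\top J}{z^\top LJz}-hJ.
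$$

**Lemma A.1.** *There is an absolute constant $C$ such that, for all $t,v,b$, the variable $X=t^\top\tau(z,h_z)v$ satisfies*
$$
b^2\le(1+C/p^2)\,\mathbb E(X-b)^2.
$$

Assume the lemma, and apply it to $Lt$, $Lv$ and $t^\top Lv-b$. Then apply the definition of $C_{p-1}$ conditionally on $z$. This gives
$$
\begin{aligned}
(t^\top Lv-b)^2&\le(1+C/p^2)\,\mathbb E\big(t^\top(L-L\tau(z,h_z)L)v-b\big)^2\\
&\le(1+C/p^2)\,C_{p-1}\,\mathbb E\big(t^\top(A+S)^{-1}v-b\big)^2.
\end{aligned}
$$
Hence $C_p\le\prod_{j\ge3}(1+C/j^2)<\infty$, which proves the theorem.

It remains to prove Lemma A.1. By homogeneity we take $|t|=|v|=1$, and we put $T=(tv^\top+vt^\top)/2$.

### A.3. The equation for $h_z$

Consider (1) for the pair $(P^\top AP,s')$, and write its unknowns as $(1-h,\ \nu e^{-u})$. By (12) and $LAL=W$, its first member equals
$$
p-1-\operatorname{tr}\big(A(L-L\tau L)\big)=n-1+\operatorname{tr}(W\tau).
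$$
Its third member is
$$
m(u)=\sum_{l<p}\frac{s_l}{s_l+\nu e^{-u}},\qquad m(0)=n-1.
$$
Its second and third members agree exactly when $h=h(u)$, where
$$
h(u)=1-\phi_{s'}(\nu e^{-u}),\qquad h(0)=1/n.
$$
Therefore $h_z=h(u_z)$, where $u_z$ is the unique root of
$$
\Phi(z,u)=m(u)-m(0)-\operatorname{tr}\big(W\tau(z,h(u))\big).\tag{13}
$$

We need uniform bounds on $m$ and $h$. Put $\theta_l=s_l/(s_l+\nu)$ and $D_s=m'(0)=\sum_{l\le p}\theta_l(1-\theta_l)$. Differentiation gives $|m''|\le m'$. By (10),
$$
h'=(1-h)\,\eta,\qquad \eta(u)=1-\frac{m'(u)}{H(u)}\in(0,1],\qquad H=\frac{m(p-1-m)}{p-1}.
$$
Since $|H'|\le m'\le H$, we have $|\eta'|\le2$. Consequently, for $|u|\le1$,
$$
|m'|,|m''|\le eD_s,\qquad |h'|,|h''|\le3e,\qquad \frac1{3e}\le1-h\le e.\tag{14}
$$

Below, $\eta$ means $\eta(0)$. Concavity and $n\ge3/2$ give $D\le n(p-n)/p\le3H(0)$, and hence $(1-\eta)D\le3D_s$. With $D_*=D_s+\eta D$, it follows that
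$$
D_s\le D_*,\qquad D\le3D_*.\tag{15}
$$

The next lemma will prevent the fluctuation of $h_z$ from cancelling the fluctuation of the rank-one term in $\tau$.

**Lemma A.2.** *(i) The diagonal matrix $\Gamma=(D_sL/n+\eta W)/D_*$ has trace one and entries in $[0,5/6]$.*

*(ii) If $\tilde\Gamma\succeq0$ has trace one and operator norm at most $c<1$, then*
$$
\|T-(\operatorname{tr}T)\tilde\Gamma\|_F\ge(1-\sqrt c)/\sqrt2.
$$

*Proof.* (i) The trace and the signs of the entries are clear. Let $\psi(x)=d(1-d)$, where $d=\operatorname{dist}(x,\mathbb Z)$. This function is even. It is also subadditive, being a concave increasing function of $d\in[0,1/2]$ that vanishes at zero. By (1), $L_i=\sum_l\theta_l-\sum_{j\ne i}L_j$. Applying $\psi$ gives $w_i\le D_s+D-w_i$. Therefore
$$
D-w_i\ge\max\{0,(D-D_s)/2\}\ge(D-D_s)/6.
$$
Since $L_i/n\le2/3$,
$$
D_*(1-\Gamma_{ii})=D_s(1-L_i/n)+\eta(D-w_i)\ge\frac{D_s}3+\frac{\eta(D-D_s)}6\ge\frac{D_*}6.
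$$

(ii) We have $\|T\|_F^2=(1+(\operatorname{tr}T)^2)/2\ge\max\{1/2,(\operatorname{tr}T)^2\}$ and $\|\tilde\Gamma\|_F\le\sqrt c$. Apply the triangle inequality. ∎

### A.4. Proof of Lemma A.1 for large $p$

In this subsection all implied constants are absolute, and $n\ge p/2$ exceeds a sufficiently large absolute constant. We use Gaussian hypercontractivity: if $F$ is a polynomial of degree at most two in $z$, then $\|F\|_r\le(r-1)\|F\|_2$ for $r\ge2$ (Janson, 1997, Chapter 5).

Define
$$
q=z^\top Lz,\qquad Y=1+\frac{z^\top Wz}{D},\qquad Z_t=\sum_{j\ge0}2^{-j}|t^\top L^jz|,
$$
and define $Z_v$ likewise. The variables $(q-n)/\sqrt n$, $Y$, $Z_t$ and $Z_v$ have bounded moments of every fixed order. In particular, the event
$$
\mathcal E=\{q\ge n/2,\ Y\le\sqrt n\}
$$
has probability $1-\mathcal O(n^{-4})$.

For $|h|\le1/2$, the Neumann series of $J$ gives
$$
|t^\top Jz|\le Z_t,\qquad |t^\top Jz-t^\top z|\le2|h|Z_t.
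$$
Also $1/(z^\top LJz)=(1+\mathcal O(h))/q$. Thus, on $\mathcal E$,
$$
\begin{aligned}
t^\top\tau(z,h)v&=\frac{z^\top Tz}{q}-h\operatorname{tr}T+\mathcal O\Big(h^2+\frac{|h|Z_tZ_v}n\Big),\\
\operatorname{tr}\big(W\tau(z,h)\big)&=\frac{z^\top Wz}{q}-hD+\mathcal O\Big(Dh^2+\frac{D|h|Y}n\Big).
\end{aligned}\tag{16}
$$

We continue on $\mathcal E$. For $|u|\le7Y/n$, the bounds (14) give $h(u)=1/n+\eta u+\mathcal O(Y^2/n^2)$. Combining (13)–(16), we obtain
$$
\frac{\Phi(z,u)}{D_*}=u-u_0+\mathcal O\Big(\frac{Y^2}{n^2}\Big),\qquad u_0=\frac1{D_*}\Big(\frac{z^\top Wz}q-\frac Dn\Big).
$$
Here $|u_0|\le6Y/n$ and $Y/n\le n^{-1/2}$, so $\Phi$ changes sign on the interval $|u|\le7Y/n$. Its unique root therefore satisfies $u_z=u_0+\mathcal O(Y^2/n^2)$. It follows that
$$
h_z=\frac1n+\eta u_0+\mathcal O\Big(\frac{Y^2}{n^2}\Big)=\frac{z^\top\Gamma z}{q}+\mathcal O\Big(\frac{Y^2}{n^2}\Big).
$$
Substitution into (16) yields
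$$
X=\frac{z^\top Bz}{q}+\mathcal O\Big(\frac{Y^2+YZ_tZ_v}{n^2}\Big),\qquad B=T-(\operatorname{tr}T)\Gamma.\tag{17}
$$
The matrix $B$ has trace zero and nuclear norm at most $2$. By Lemma A.2, $\|B\|_F$ is bounded below by a positive absolute constant.

To estimate the mean of $X$, write
$$
\frac1q=\frac1n-\frac{q-n}{n^2}+\frac{(q-n)^2}{n^2q}.
$$
We have
$$
\mathbb E\,z^\top Bz=0,\qquad \mathbb E[(z^\top Bz)(q-n)]=2\operatorname{tr}(BL)=\mathcal O(1),\qquad \mathbb E\big[|z^\top Bz|(q-n)^2\big]=\mathcal O(n).
$$
By Cauchy–Schwarz, restricting the first two expectations to $\mathcal E$ changes them by $\mathcal O(n^{-2})$ and $\mathcal O(n^{-3/2})$, respectively. Hence $\mathbb E[X\mid\mathcal E]=\mathcal O(n^{-2})$.

Equation (17) also gives $\|nX\mathbf 1_{\mathcal E}-z^\top Bz\|_2=\mathcal O(n^{-1/2})$. Since $\mathbb E(z^\top Bz)^2=2\|B\|_F^2$, we conclude that $\operatorname{Var}(X\mid\mathcal E)\ge c/n^2$ for an absolute $c>0$. Applying (3) conditionally on $\mathcal E$,
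$$
b^2\le\big(1+\mathcal O(n^{-2})\big)\,\mathbb E[(X-b)^2\mid\mathcal E]\le\big(1+\mathcal O(n^{-2})\big)\,\mathbb E(X-b)^2.
$$
This proves the lemma for $p\ge p_0$, where $p_0$ is an absolute constant.

### A.5. Proof of Lemma A.1 for $3\le p<p_0$

It suffices to prove $b^2\le C\,\mathbb E(X-b)^2$. In this subsection, $c$ and $C$ denote positive constants that depend only on $p$.

Put $\gamma_i=(1-L_i/n)^{-1}\in[1,3]$, and write
$$
z_i=\xi_i\sqrt{(1+\epsilon_i)/\gamma_i},\qquad \xi_i\in\{-1,1\}.
$$
The signs are independent, uniform and independent of $\epsilon$. The density of $\epsilon$ is at least $c$ on $\{|\epsilon|\le1/2\}$. The diagonal of $\tau(z,h)$ depends on $z$ only through $\epsilon$. The same is therefore true of $\Phi$ and $h_z$.

**Regularity near $\epsilon=0$.** Writing $J_i$ for the diagonal entries of $J$, we have
$$
\tau_{ii}=J_i\Big(\frac{J_iz_i^2}{\sum_jL_jJ_jz_j^2}-h\Big).
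$$
At $(\epsilon,h)=(0,1/n)$ we have $J_iz_i^2=1$, so every $\tau_{ii}$ vanishes. Hence $\Phi=0$ at $(\epsilon,u)=(0,0)$. At this point, the derivative of $\tau_{ii}$ in a direction $(\dot\epsilon,\dot h)$ is
$$
\dot\tau_{ii}=\gamma_i\Big(\frac{\zeta_i}n-\frac1{n^2}\sum_jL_j\zeta_j-\dot h\Big),\qquad \zeta_i=\dot\epsilon_i+\gamma_iL_i\dot h.\tag{18}
$$
Taking $\dot\epsilon=0$ and $\dot h=1$, and dropping the terms with $j\ne i$, we get
$$
-\partial_h\tau_{ii}\ge\gamma_i\Big(1-\gamma_i\frac{L_i}n\Big(1-\frac{L_i}n\Big)\Big)=1.
$$
Since $h'(0)=\eta(1-1/n)$, it follows that $\partial_u\Phi\ge D_s+h'(0)D\ge D_*/3$ at the origin.

By (14) and (15), the first and second derivatives of $\Phi/D_*$ are bounded by $C$ on $\{|\epsilon|\le1/2,\ |u|\le1\}$. The implicit function theorem now gives a radius $r>0$, depending only on $p$, such that the following hold on $\{|\epsilon|\le r\}$:

* $|u_z|\le1$, and the first and second derivatives of $u_z$ in $\epsilon$ are bounded by $C$.
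* The function $F(\epsilon)=\sum_iT_{ii}\tau_{ii}(z,h_z)$ and its first and second derivatives are bounded by $C$.
* For $i\ne j$, we have $\tau_{ij}=\xi_i\xi_j|\tau_{ij}|$, where $|\tau_{ij}|\in[c,C]$ depends only on $\epsilon$.

Averaging over the signs gives
$$
\mathbb E(X-b)^2\ge c\int_{|\epsilon|\le r}(F(\epsilon)-b)^2\,d\epsilon+c\sum_{i\ne j}T_{ij}^2.\tag{19}
$$

**Nondegeneracy.** Define $\pi_i=h'(0)w_i+D_sL_i/(n\gamma_i)$. Given $\delta\in\mathbb R^p$ orthogonal to $\pi$, set
$$
\dot h=-\sum_i\frac{L_i\delta_i}{n\gamma_i},\qquad \dot u=\frac{\dot h}{h'(0)},\qquad \dot\epsilon_i=n\Big(\frac{\delta_i}{\gamma_i}+\dot h\Big)-\gamma_iL_i\dot h.
$$
Then $|\dot\epsilon|\le C|\delta|$ and $\sum_jL_j\zeta_j=0$, so (18) gives $\dot\tau_{ii}=\delta_i$. Moreover,
$$
\dot\Phi=D_s\dot u-\sum_iw_i\delta_i=-\frac{\pi^\top\delta}{h'(0)}=0.
$$
Thus $\dot u$ is the derivative of $u_z$ in the direction $\dot\epsilon$, and the derivative of $F$ in that direction is $\sum_iT_{ii}\delta_i$. It follows that $|\nabla F(0)|$ is at least $c$ times the distance from $(T_{ii})_i$ to the line $\mathbb R\pi$.

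Let $\tilde\Gamma=\mathrm{diag}(\pi)/\sum_i\pi_i$. Since $\pi_i/D_*\in[\Gamma_{ii}/3,\Gamma_{ii}]$, Lemma A.2(i) shows that the entries of $\tilde\Gamma$ are at most $15/16$. For every $\mu\in\mathbb R$ we have $|\operatorname{tr}T-\mu|\le\sqrt p\,\|T-\mu\tilde\Gamma\|_F$, and hence
$$
\|T-(\operatorname{tr}T)\tilde\Gamma\|_F\le(1+\sqrt p)\,\|T-\mu\tilde\Gamma\|_F.
$$
By Lemma A.2(ii), the distance from $T$ to the line $\mathbb R\tilde\Gamma$ is at least $c$. Therefore
$$
|\nabla F(0)|^2+\sum_{i\ne j}T_{ij}^2\ge c.\tag{20}
$$

**Conclusion.** Suppose the second term of (20) is at least $c/2$. Then (19) is bounded below by a positive constant. Otherwise the first term is at least $c/2$. The bound on the second derivatives then shows that one directional derivative of $F$ is bounded below on a smaller ball, whose radius depends only on $p$. In that case the integral in (19) is bounded below, uniformly in $b$.

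In both cases, $\mathbb E(X-b)^2\ge c$ for all $b$. Also $|X|\le C$ on an event of probability at least $c$, so $\mathbb E(X-b)^2\ge cb^2/4$ whenever $|b|\ge2C$. These two bounds give the required inequality. This completes the proofs of Lemma A.1 and Theorem 2.2. ∎

## B. Proof of Theorem 3.1

Write the matrix $[g_j(x_i)]$ as $G^{1/2}Z$, where $Z$ is an $N\times k$ standard Gaussian matrix. By the representer theorem, $g_0(x)=\mathbf k(x)^\top G^{-1/2}w_0$ for some $w_0\in\mathbb R^N$, and $\|g_0\|_{\mathcal H_K}=|w_0|$. The minimizing $w_0$ and $\beta$ are functions of $Z$ and $y$.

Gaussian conditioning gives $\mathbb E[g_j(x)\mid Z]=\mathbf k(x)^\top G^{-1}[g_j(x_i)]_{i=1}^N$. Hence
$$
\mathbb E[\hat f(x)\mid Z]=\mathbf k(x)^\top G^{-1}\hat{\mathbf f}.\tag{21}
$$

The vector $\hat{\mathbf f}$ minimizes $N^{-1}|\mathbf u-y|^2+\mathcal Q(G^{-1/2}\mathbf u)$ over $\mathbf u\in\mathbb R^N$, where
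$$
\mathcal Q(w)=\inf\{\lambda|w_0|^2+\beta^\top\Omega\beta:\ w_0+Z\beta=w\}.
$$
The function $\mathcal Q$ is a nonnegative quadratic form on a subspace and equals $\infty$ off that subspace. Thus $\mathcal Q(w)=w^\top S^{-1}w$ for a symmetric $S$ with eigenvalues $s\in[0,\infty]^N$. For example, $S=\lambda^{-1}I+Z\Omega^{-1}Z^\top$ when $\Omega$ is invertible.

With $A=NG^{-1}$, solving the quadratic problem gives
$$
\hat{\mathbf f}=A^{-1/2}(A^{-1}+S^{-1})^{-1}A^{-1/2}y=y-A^{1/2}(A+S)^{-1}A^{1/2}y.\tag{22}
$$
If $S$ is replaced by $\rho^{-1}I$ in (22), the right-hand side of (21) becomes $f_\rho(x)$.

Replacing $Z$ by $OZ$, for a fixed orthogonal $O$, preserves its law and replaces $S$ by $OSO^\top$. So, conditionally on its ordered eigenvalues, $S$ is a Haar rotation of $\mathrm{diag}(s)$. Define $\rho=1/\omega(A,s)$. Its law depends only on $\lambda$, $\Omega$ and $(\hat\lambda_i)$.

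By (21) and (22), $\mathbb E[\hat f(x)\mid Z]$ is a constant minus a bilinear form in $(A+S)^{-1}$. Theorem 2.2 and Jensen's inequality give
$$
(f_\rho(x)-b)^2\le C_0\,\mathbb E\big[(\mathbb E[\hat f(x)\mid Z]-b)^2\,\big|\,s\big]\le C_0\,\mathbb E\big[(\hat f(x)-b)^2\,\big|\,s\big].
$$
Averaging over $s$ proves (5). ∎

## C. Proof of Theorem 4.1

### C.1. Two moments of a random projection

In the setting of Section 2, let $s$ have $k$ entries equal to $\infty$ and $p-k$ entries equal to $0$, where $1\le k<p$. Let $E$ be the eigenspace of $S$ for the eigenvalue $\infty$. Then
$$
\Pi=I-A^{1/2}(A+S)^{-1}A^{1/2}
$$
is the orthogonal projection onto $A^{-1/2}E$. Take $A$ diagonal, and put
$$
L=\omega(A+\omega I)^{-1},\qquad W=L(I-L),\qquad D=\operatorname{tr}W,\qquad \Delta=\Pi-L.
$$

**Lemma C.1.** *Let $t^\top Wt=v^\top Wv=1$ and $X=t^\top\Delta v$. If $D$ exceeds an absolute constant, then*
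$$
\mathbb EX=\mathcal O(1/D),\qquad \mathbb EX^2=\frac{1+(t^\top Wv)^2+\mathcal O(D^{-1/2})}{D}.
$$

*Proof.* By (1), $\operatorname{tr}L=k$, so $\operatorname{tr}\Delta=0$. The operator norm of $\Delta$ is at most one. The identity $\Pi^2=\Pi$ gives
$$
\Delta^2=W+\Delta-L\Delta-\Delta L.\tag{23}
$$
Put $\hat D=D-\operatorname{tr}(L\Delta)$. This equals both $\operatorname{tr}(L(I-\Pi))$ and $\operatorname{tr}((I-L)\Pi)$. Adding the two expressions gives
$$
2\hat D\ge\sum_i\min\{L_i,1-L_i\}\ge D.\tag{24}
$$

*Integration by parts.* For an antisymmetric matrix $V$, rotate $E$ by $\exp(\epsilon W^{1/2}VW^{1/2})$, and let $\partial_V$ denote the derivative at $\epsilon=0$. These rotations preserve the law of $E$, so $\mathbb E\,\partial_VF=0$ for every smooth function $F$ of $E$. The range of $\Pi$ moves with generator $U=LV(I-L)$. Hence
$$
\partial_V\Delta=(I-\Pi)U\Pi+\Pi U^\top(I-\Pi)=WV\Delta-\Delta VW+\Delta(VL-LV)\Delta.\tag{25}
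$$
Take $V_j=te_j^\top-e_jt^\top$ and $F_j=(e_j^\top\Delta v)\varphi$, with $\varphi$ smooth. For any matrices $M_1,M_2$,
$$
\sum_je_j^\top M_1V_jM_2v=t^\top M_1^\top M_2v-(\operatorname{tr}M_1)\,t^\top M_2v.
$$
Summing the identities $\mathbb E\,\partial_{V_j}F_j=0$ therefore gives
$$
\mathbb E[\hat DX\varphi]=\mathbb E[r\varphi]+\mathbb E[\partial\varphi],\qquad r=t^\top(W\Delta-\Delta W+\Delta L\Delta-L\Delta^2)v.\tag{26}
$$
Here $\partial\varphi$ is $\partial_V\varphi$ evaluated at $V=t(\Delta v)^\top-(\Delta v)t^\top$. For this $V$, formula (25) gives
$$
\begin{aligned}
\partial X={}&v^\top\Delta^2v+(t^\top Wv)(t^\top\Delta^2v)-(t^\top W\Delta v)X-(t^\top\Delta t)(v^\top\Delta Wv)\\
&+(t^\top\Delta t)(v^\top\Delta L\Delta v)-(t^\top\Delta^2v)(t^\top L\Delta v)\\
&-(t^\top\Delta Lt)(v^\top\Delta^2v)+(t^\top\Delta L\Delta v)X,\\[2pt]
\partial\hat D={}&-2\,v^\top\Delta\,(\Delta LW-WL\Delta+L\Delta L\Delta-\Delta L\Delta L)\,t.
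\end{aligned}
$$

*An a priori bound.* Let $\mathcal B=\{t':t'^\top Wt'\le1\}$. This compact set is mapped into itself by $L$ and by $W$. Put
$$
\mu=\max_{t',v'\in\mathcal B}\|t'^\top\Delta v'\|_2.
$$
For $t',v'\in\mathcal B$ and any random matrix $M$ of operator norm at most one, (23) gives
$$
\|t'^\top\Delta M\Delta v'\|_2\le\tfrac12\big\|\,t'^\top\Delta^2t'+v'^\top\Delta^2v'\big\|_2\le1+3\mu.
$$
Using also (23) in the first two terms of $\partial X$, we obtain
$$
\|r\|_2+\|\partial\hat D\|_2=\mathcal O(1+\mu),\qquad \big\|\partial X-1-(t^\top Wv)^2\big\|_1=\mathcal O(\mu+\mu^2).
$$
Moreover, $\|\hat D-D\|_2\le\sum_i\|\Delta_{ii}\|_2\le D\mu$.

Take $\varphi=X$ in (26), use (24), and maximize over $t$ and $v$. This gives $D\mu^2/2\le2+\mathcal O(\mu+\mu^2)$. Hence $\mu=\mathcal O(D^{-1/2})$ for large $D$.

*The two moments.* With $\varphi=1$, identity (26) gives
$$
D\,\mathbb EX=\mathbb Er+\mathbb E[(D-\hat D)X]=\mathcal O(1+D\mu^2)=\mathcal O(1).
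$$
With $\varphi=X/\hat D$, it gives
$$
\mathbb EX^2=\mathbb E\frac{rX+\partial X}{\hat D}-\mathbb E\frac{X\,\partial\hat D}{\hat D^2}=\big(1+(t^\top Wv)^2\big)\,\mathbb E\frac1{\hat D}+\mathcal O\Big(\frac\mu D\Big).
$$
Finally, $\mathbb E|1/\hat D-1/D|\le2\mu/D$ by (24). ∎

### C.2. Final steps of the proof

Let $\Omega=0$ in Appendix B. Then $S$ equals $\infty$ on the range of $Z$ and $1/\lambda$ on its orthogonal complement. Its eigenvalues, and hence $\rho$, are deterministic.

Shift by $1/\lambda$, and put $A_1=A+\lambda^{-1}I$ and $\omega_1=1/\rho-1/\lambda>0$. This puts us in the setting of Appendix C.1. The matrix $L=\omega_1(A+\rho^{-1}I)^{-1}$ has the eigenvalues $L_i$ of Theorem 4.1, and the condition $\operatorname{tr}L=k$ is (7). The right-hand side of (7) decreases strictly from $N$ to $0$ on $(0,\lambda)$, so the solution is unique.

Let $\mathbf f_\rho=[f_\rho(x_i)]_{i=1}^N$ and $F=A^{1/2}A_1^{-1/2}$. By (22),
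$$
\hat{\mathbf f}-\mathbf f_\rho=F\Delta Fy,\qquad FWF=\omega_1A(A+\rho^{-1}I)^{-2}=\Sigma.
$$
Lemma C.1 and homogeneity give (9) for $D\ge D_0$. They also give, for every $t$,
$$
\big(\mathbb E\,t^\top(\hat{\mathbf f}-\mathbf f_\rho)\big)^2\le\frac CD\operatorname{Var}(t^\top\hat{\mathbf f}).
$$
Take $t=G^{-1}\mathbf k(x)$. Then (3), (21) and Jensen's inequality give (8) for $D\ge D_0$. For $D<D_0$, inequality (8) follows from Theorem 3.1 after enlarging $C$. ∎

## D. Proof of Corollary 4.3

(a) Hard thresholding keeps the first coordinate of $y$ in the basis $(\alpha_i)$, and multiplies the $i$-th coordinate by $\hat\lambda_i/(\hat\lambda_i+1)$ for $i\ge2$. Its bias is zero, so
$$
R\le\frac{\sigma^2}N\Big(1+\sum_i\hat\lambda_i^2\Big)\lesssim N^{-1}.
$$

(b) The risk of KRR is
$$
R_\rho=\frac{\rho^2}{(\hat\lambda_1+\rho)^2}+\frac{\sigma^2}N\sum_i\frac{\hat\lambda_i^2}{(\hat\lambda_i+\rho)^2}.
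$$
For $N^{-a}\le\rho\le1$ we have $R_\rho\asymp\rho^2+\rho^{-1/a}/N$. Outside this interval, $R_\rho\gtrsim1$. Hence $\inf_\rho R_\rho\asymp N^{-2a/(2a+1)}$. Now apply (6), with $P$ the empirical distribution of the inputs.

(c) Since $\mathrm{df}(\lambda/2)\le2\,\mathrm{df}(\lambda)\le2k$, equation (7) gives $\rho/\lambda\le1/2$. By Theorems 3.1 and 4.1, $R\ge R_\rho/C_0$. Let $\rho_0\in(0,1)$ be a small constant. If $\rho\notin[N^{-a},\rho_0]$, then $R\gtrsim1$ and we are done.

Otherwise, the indices $i$ between $\rho^{-1/a}/2$ and $\rho^{-1/a}$ each contribute a constant to $\operatorname{tr}\Sigma$. Therefore
$$
\rho^{-1/a}\lesssim\operatorname{tr}\Sigma\le D\le\mathrm{df}(\rho)\lesssim\rho^{-1/a}.
$$
Choose $\rho_0$ so small that $D\ge D_0$ and the relative error in (9) is at most $1/2$. Sum (9) over an orthonormal basis and average over the noise. This gives
$$
R\ge\frac{\operatorname{tr}\Sigma}{2D}\cdot\frac{\mathbb E\,y^\top\Sigma y}{N}\gtrsim\alpha_1^\top\Sigma\alpha_1\gtrsim\rho.
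$$
Together with $R\ge R_\rho/C_0\gtrsim\rho^{-1/a}/N$, this yields
$$
R\gtrsim\rho+\frac{\rho^{-1/a}}N\gtrsim N^{-a/(a+1)}.\qquad∎
$$
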